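# A Short Proof of the Transfer Bound for Classification Imbalance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xia and Klusowski bounded the balanced excess risk of a classifier trained on imbalanced data together with synthetic minority samples. Their bound adds a total-variation cost of transfer to the error of balanced training, and it lets the generator depend arbitrarily on the data. We give a short proof under the same assumptions, with smaller constants. One telescoping sum handles the dependence, and one fair coin per sample handles the imbalance. The same two steps give their localized bound, under a scaling condition that their proof also uses, and remove the complexity of the synthetic distribution from it.

## 1 Introduction

When one class is rare, as in fraud detection or disease screening, a common remedy is to fit a generator to that class and add its output to the training set. Xia and Klusowski [XK26] analyze this practice as transfer learning from the observed distribution to a balanced one. Their main theorem measures the complexity of the model under the balanced target alone.

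Two things prevent a direct appeal to textbook bounds. The synthetic points depend on the real ones, and no training point has the target distribution. We show that each can be dealt with in a few lines. The only results we import for the main theorem are Hoeffding's lemma and symmetrization for an i.i.d. sample.

## 2 Background

### 2.1 Problem setting

Let $\mathbb P$ be the law of $(X,Y)\in\mathbb R^d\times\{0,1\}$, with class probabilities $\pi_0>\pi_1>0$. Writing $\mathbb P_y$ for the law of $(X,Y)$ given $Y=y$, the source and target are
$$\mathbb P=\pi_0\mathbb P_0+\pi_1\mathbb P_1,\qquad \mathbb Q=\tfrac12\mathbb P_0+\tfrac12\mathbb P_1 .$$
Fix a loss $\ell$ and a class $\mathcal F$ of functions $\mathbb R^d\to[0,1]$ that contains $f^*(x)=\mathbb Q(Y=1\mid X=x)$. Put $\ell_f(x,y)=\ell(y,f(x))$ and $g_f=\ell_f-\ell_{f^*}$. With the notation $\mu h=\int h\,d\mu$, the excess risk of $f$ is $\mathbb Qg_f$.

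The *rebalancing method* starts from i.i.d. observations $Z_1,\dots,Z_N\sim\mathbb P$ and proceeds as follows, where $M=N+J$.

1. From the observations, build by any procedure a distribution $\widehat{\mathbb P}$ on points with label $1$.
2. Given the observations and $\widehat{\mathbb P}$, draw $J$ independent points $Z_{N+1},\dots,Z_M\sim\widehat{\mathbb P}$.
3. Return a minimizer $\hat f$ of $\sum_{i=1}^M\ell_f(Z_i)$ over $\mathcal F$.

### 2.2 The transfer bound

Call the loss *$b$-uniformly bounded* if $\sup_f|\ell_f|\le b$ almost surely. As in [XK26], this applies to both real and synthetic points, so we may restrict the sample space to the set where it holds. Let $W_1,\dots,W_M$ be i.i.d. from $\mathbb Q$, let $\varepsilon_i$ be independent uniform signs, and define
$$\mathcal R_M(\mathbb Q)=\mathbb E\sup_{f\in\mathcal F}\Big|\frac1M\sum_{i=1}^M\varepsilon_i\ell_f(W_i)\Big| .$$
For such a loss and fixed $J$, Theorem 1 of [XK26] states that, with probability exceeding $1-\delta$,
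$$\mathbb Qg_{\hat f}\le 12\,\mathcal R_M(\mathbb Q)+4b\,d_{\rm TV}(\widehat{\mathbb P},\mathbb P_1)+28b\Big|\frac{N\pi_0}{M}-\frac12\Big|+\Big(14\sqrt{2\log(4/\delta)}+36\Big)\frac b{\sqrt M}.\tag{1}$$

### 2.3 Related work

We know of no proof of (1) other than the original. Ahmad et al. [AKPS25] treat SMOTE and kernel oversampling for Lipschitz classes, assuming a Rademacher bound that is uniform over distributions. Later work studies ranking metrics with an independently trained generator [MLZ26] and fairness in parametric models [MZZ26].

Outside this literature, the closest argument is Theorem 1 of Mohri and Muñoz Medina [MM12], on learning under drift. They apply the bounded differences inequality to the same kind of one-sided supremum that we use. Their samples are independent, their complexity is measured under the sampling laws, and each sample is charged for its own discrepancy from the target. In our setting that charge need not vanish even for a perfect generator.

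Our tools are classical. Lemma 1 is McDiarmid's martingale argument [McD89], with the drift kept track of. Paying for a change of law in total variation is familiar from work on drift [Bar92]. Lemma 2 uses the splitting of a measure known from Markov chain theory [Num78]. Dominated laws are also compared with i.i.d. samples in smoothed online learning [HRS21], and truncating a likelihood ratio at a cost controlled by a divergence appears in [BP23].

### 2.4 Our contributions

- **A short proof of the transfer bound.** Theorem 1 implies (1). Its complete proof occupies Sections 5.1 and 5.2 and uses no result of [XK26].
- **Localization under the target alone.** Theorem 2 reuses the two lemmas to obtain the second guarantee of [XK26], without its dependence on the critical radius of $\widehat{\mathbb P}$.

### 2.5 Paper organization and notation

**Paper organization:** Section 3 states the results and compares the proofs. Section 4 discusses their scope, and Section 5 proves them. Appendix A contains an example, and Appendix B states the standard inequalities that we cite.

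**Notation:** We write $\mu\le K\mathbb Q$ if $\mu(A)\le K\mathbb Q(A)$ for all measurable $A$. We set $\|h\|_{\mathbb Q}=(\mathbb Qh^2)^{1/2}$ and $d_{\rm TV}(\nu,\mu)=\sup_A|\nu(A)-\mu(A)|$, so that
$$|\nu h-\mu h|\le c\,d_{\rm TV}(\nu,\mu)\quad\text{if $h$ takes values in an interval of length $c$.}\tag{2}$$
We adopt the usual separability convention, under which suprema are measurable and may be taken over countable subclasses.

## 3 Rebalancing approaches

### 3.1 Some intuition

With a perfect generator, the training points would be independent, each with law $\mathbb P$ or $\mathbb P_1$. Each of these laws is exactly half of the target:
$$\mathbb Q=\tfrac12\mathbb P+\tfrac12(\pi_1\mathbb P_0+\pi_0\mathbb P_1)=\tfrac12\mathbb P_1+\tfrac12\mathbb P_0 .$$
Toss a fair coin for each point, and on tails redraw the point from the other half. The result is exactly an i.i.d. sample from $\mathbb Q$. Averaging over the coins and redraws recovers half of the original centered empirical process. Thus there is no need to count how many points fall in each class.

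### 3.2 Excess risk bounds

**Theorem 1.** *Run the rebalancing method with fixed $J$, any generator, and a $b$-uniformly bounded loss. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathbb Qg_{\hat f}\le 4\,\mathcal R_M(\mathbb Q)+\frac{4bJ}{M}\,d_{\rm TV}(\widehat{\mathbb P},\mathbb P_1)+4b\Big|\frac{N\pi_0}{M}-\frac12\Big|+2b\sqrt{\frac{2\log(1/\delta)}{M}}.$$

The proof is in Section 5.1.

**Recovering (1):** Apply the theorem with $\delta/4$ in place of $\delta$. The probability then exceeds $1-\delta$, and each term is at most its counterpart in (1).

**Cost of transfer:** As in (1), the distance is that of the realized, random generator. The generator may be fitted to all the observations that are used to fit $\hat f$.

### 3.3 Localization bounds

Now suppose that $\ell(y,\cdot)$ is $L$-Lipschitz on $[0,1]$ and that
$$\mathbb Qg_f\ge\tfrac\gamma2\|f-f^*\|_{\mathbb Q}^2\quad\text{for all } f\in\mathcal F.\tag{3}$$
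Regard each $f$ as a function of $(x,y)$ that ignores $y$. Set $\mathcal F_t=\{f\in\mathcal F:\|f-f^*\|_{\mathbb Q}\le t\}$ and
$$\mathcal R_M(t;\mathbb Q)=\mathbb E\sup_{f\in\mathcal F_t}\Big|\frac1M\sum_{i=1}^M\varepsilon_i(f-f^*)(W_i)\Big|.$$
Let $\omega\in(0,1]$ be any number such that
$$\mathcal R_M(t;\mathbb Q)\le\omega t\quad\text{for all }t\ge\omega.\tag{4}$$
Write $\chi^2=\mathbb P_1\big[(d\widehat{\mathbb P}/d\mathbb P_1-1)^2\big]$, with $\chi=\infty$ if the density does not exist.

**Theorem 2.** *Condition on the labels, suppose that the class counts satisfy $N_0\ge N_1$, and take $J=N_0-N_1$. For $\delta\in(0,1)$ put $u=\log\big(3\log_2(2/\omega)/\delta\big)$. Under the assumptions above, with probability at least $1-\delta$,*
$$\|\hat f-f^*\|_{\mathbb Q}\le\Big(\frac{192L}\gamma+1\Big)\omega+\Big(\frac{2L}\gamma+1\Big)\sqrt2\,\chi+\frac{25L}\gamma\sqrt{\frac uM}+\frac{16L}{\gamma}\frac u{M\omega}.$$

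The proof is in Section 5.3.

**Critical radii:** Define $\omega_M(\mathbb Q)=\inf\{t>0:\mathcal R_M(t;\mathbb Q)\le t^2\}\le 1$, and define $\omega_M(\widehat{\mathbb P})$ likewise. Let $m$ be their minimum and $u'=\log(4\log_2(4/m)/\delta)$. The bound in Theorem 2 of [XK26] is
$$\Big(\frac{32L}\gamma+1\Big)\big(8\omega_M(\mathbb Q)+\omega_M(\widehat{\mathbb P})\big)+\Big(\frac{2L}\gamma+1\Big)\sqrt2\,\chi+\frac{28L}\gamma\sqrt{\frac{u'}M}+\frac{320L}\gamma\frac{u'}{Mm}.\tag{5}$$
It is vacuous if $m=0$. Otherwise it follows term by term from our Theorem 2 at level $3\delta/4$, provided (4) holds with $\omega=\omega_M(\mathbb Q)$.

**The scaling condition:** That proviso holds whenever $\mathcal R_M(t;\mathbb Q)/t$ is non-increasing, for instance when $\mathcal F$ is star-shaped about $f^*$. The proof in [XK26] uses this monotonicity, although the statement does not list it. Appendix A shows that (5) can fail without it. Theorem 1 needs no such condition.

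### 3.4 Comparison with previous work

**Dependence:** The original proof of (1) builds a maximal coupling of $\widehat{\mathbb P}$ with $\mathbb P_1$ and then draws a second, independent sample from $\mathbb P_1$. This produces three suprema, which are controlled by four tail bounds. We use the same ideal sample, with $N$ draws from $\mathbb P$ and $J$ from $\mathbb P_1$. Lemma 1 reaches it with one supremum and one tail bound, and without coupling the generator to anything.

**Imbalance:** To arrive at $\mathcal R_M(\mathbb Q)$, the original proof establishes a permutation identity for mixtures and makes two comparisons of binomial counts through an intermediate mixture. It then bounds $\mathcal R_J(\mathbb P_1)$ separately. The conditional expectation in Lemma 2 replaces all of these steps.

## 4 Discussion

The proof of Theorem 1 uses only two properties of the ideal sampling laws: their average is close to $\mathbb Q$, and each is at most $2\mathbb Q$. For a target whose smaller class probability is $p$, the same argument has complexity coefficient $2/p$. The extension to unbalanced targets in the appendix of [XK26] has coefficient $12$, which is better when $p<1/6$. We have not revisited that paper's separate analyses of SMOTE, bootstrapping, undersampling and plug-in rules.

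## 5 Proofs

### 5.1 Proof of Theorem 1

We use two lemmas, both proved in Section 5.2.

**Lemma 1.** *Let $Z=(Z_1,\dots,Z_n)$ be adapted to a filtration $(\mathcal A_i)$, and let $\nu_i$ be the law of $Z_i$ given $\mathcal A_{i-1}$. Let $Z'\sim\mu_1\otimes\dots\otimes\mu_n$ for fixed laws $\mu_i$. If changing one argument of $\Phi$ changes its value by at most $c$, then*
$$\Phi(Z)\le\mathbb E\Phi(Z')+c\sum_{i=1}^nd_{\rm TV}(\nu_i,\mu_i)+S,$$
*where $\mathbb ES=0$, and $S\le c\sqrt{n\log(1/\delta)/2}$ with probability at least $1-\delta$.*

**Lemma 2.** *Let $n\le M$ and $K>1$, and let $Z_1',\dots,Z_n'$ be independent with laws $\mu_i\le K\mathbb Q$. For every uniformly bounded class $\mathcal G$,*
$$\mathbb E\sup_{g\in\mathcal G}\sum_{i=1}^n\big(\mu_ig-g(Z_i')\big)\le K\,\mathbb E\sup_{g\in\mathcal G}\sum_{i=1}^M\big(\mathbb Qg-g(W_i)\big).$$

Define
$$\Phi(z_1,\dots,z_M)=\sup_{f\in\mathcal F}\sum_{i=1}^M\big(\mathbb Qg_f-g_f(z_i)\big).$$
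The definition of $\hat f$ gives $\sum_ig_{\hat f}(Z_i)\le0$, so $M\,\mathbb Qg_{\hat f}\le\Phi(Z)$. Since $|g_f|\le2b$, one argument changes $\Phi$ by at most $4b$.

Reveal the points in order, and reveal $\widehat{\mathbb P}$ together with $Z_N$. Then $\nu_i=\mathbb P$ for $i\le N$ and $\nu_i=\widehat{\mathbb P}$ for $i>N$. Take $\mu_i=\mathbb P$ for $i\le N$ and $\mu_i=\mathbb P_1$ for $i>N$. By Lemma 1, with probability at least $1-\delta$,
$$M\,\mathbb Qg_{\hat f}\le\mathbb E\Phi(Z')+4bJ\,d_{\rm TV}(\widehat{\mathbb P},\mathbb P_1)+2b\sqrt{2M\log(1/\delta)}.\tag{6}$$

We have $M\mathbb Q-\sum_i\mu_i=(M/2-N\pi_0)(\mathbb P_0-\mathbb P_1)$ and $\mu_i\le2\mathbb Q$. Therefore
$$\begin{aligned}
\mathbb E\Phi(Z')-4b\,|N\pi_0-M/2|
&\le\mathbb E\sup_f\sum_{i=1}^M\big(\mu_ig_f-g_f(Z_i')\big)\\
&=\mathbb E\sup_f\sum_{i=1}^M\big(\mu_i\ell_f-\ell_f(Z_i')\big)\\
&\le2\,\mathbb E\sup_f\sum_{i=1}^M\big(\mathbb Q\ell_f-\ell_f(W_i)\big)\le4M\,\mathcal R_M(\mathbb Q).
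\end{aligned}$$
The equality holds because the contribution of $\ell_{f^*}$ has mean zero and does not depend on $f$. The last line is Lemma 2 followed by symmetrization (B.2). Substituting into (6) and dividing by $M$ proves the theorem. ∎

### 5.2 Proof of auxiliary lemmas for Theorem 1

#### 5.2.1 Proof of Lemma 1

Set
$$h_i(z)=\int\Phi(Z_1,\dots,Z_{i-1},z,z_{i+1},\dots,z_n)\,d\mu_{i+1}(z_{i+1})\cdots d\mu_n(z_n).$$
This function is determined by $\mathcal A_{i-1}$, and its values lie in an interval of length $c$. Moreover $\mu_1h_1=\mathbb E\Phi(Z')$, $h_i(Z_i)=\mu_{i+1}h_{i+1}$ for $i<n$, and $h_n(Z_n)=\Phi(Z)$. Telescoping gives
$$\Phi(Z)-\mathbb E\Phi(Z')=\sum_{i=1}^n(\nu_ih_i-\mu_ih_i)+\sum_{i=1}^n\big(h_i(Z_i)-\nu_ih_i\big).$$
Bound the first sum by (2), and call the second $S$. The terms of $S$ are martingale differences, so $\mathbb ES=0$. Hoeffding's lemma (B.1), applied conditionally to each term, gives $\mathbb Ee^{\lambda S}\le e^{n\lambda^2c^2/8}$. For $s>0$, Markov's inequality with $\lambda=4s/(nc^2)$ yields $\Pr(S>s)\le e^{-2s^2/(nc^2)}$. ∎

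#### 5.2.2 Proof of Lemma 2

By hypothesis, $\rho_i=(K\mathbb Q-\mu_i)/(K-1)$ is a probability measure. Independently for each $i\le n$, let $W_i$ equal $Z_i'$ with probability $1/K$, and a fresh draw from $\rho_i$ otherwise. For $i>n$, draw $W_i$ afresh from $\mathbb Q$. Then $W_1,\dots,W_M$ are i.i.d. from $\mathbb Q$, and $K\,\mathbb E[g(W_i)\mid Z']=g(Z_i')+K\mathbb Qg-\mu_ig$ for $i\le n$. Hence
$$\sum_{i=1}^n\big(\mu_ig-g(Z_i')\big)=K\,\mathbb E\Big[\sum_{i=1}^M\big(\mathbb Qg-g(W_i)\big)\,\Big|\,Z'\Big].$$
Bound the sum on the right by its supremum over $\mathcal G$. Then take the supremum on the left, and take expectations. ∎

### 5.3 Proof of Theorem 2

The following lemma is proved in Section 5.4.

**Lemma 3.** *Let $Z_1,\dots,Z_n$ be i.i.d. from $\nu$, with $n\le M/2$. Suppose that $d_{\rm TV}(\nu,\mu)\le\eta$ for some probability measure $\mu\le4\mathbb Q$. For fixed $t\ge\omega$ and $u>0$, with probability at least $1-e^{-u}$,*
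$$\sup_{f\in\mathcal F_t}\frac1M\sum_{i=1}^n\big(\nu g_f-g_f(Z_i)\big)\le L\Big(16\omega t+4\eta+(2t+\sqrt\eta)\sqrt{\frac uM}+\frac{8u}{3M}\Big).$$

Given the labels, the training set consists of three blocks of sizes $N_0$, $N_1$ and $J$, each at most $M/2=N_0$. The two real blocks satisfy the hypothesis of Lemma 3 with $\nu=\mu=\mathbb P_y$ and $\eta=0$.

For the synthetic block, condition also on the observations and $\widehat{\mathbb P}$. There is nothing to prove when $\chi=\infty$, so let $w=d\widehat{\mathbb P}/d\mathbb P_1$. The measures $\min(w,2)\,\mathbb P_1$ and $2\mathbb P_1$ have masses at most $1$ and exactly $2$. Some convex combination $\mu$ of them is therefore a probability measure, and $\min(w,2)\,\mathbb P_1\le\mu\le2\mathbb P_1\le4\mathbb Q$. Since $(w-1)^2-4(w-2)=(w-3)^2\ge0$,
$$d_{\rm TV}(\widehat{\mathbb P},\mu)\le\mathbb P_1\big[(w-2)_+\big]\le\chi^2/4 .$$
Thus Lemma 3 applies with $\eta=\chi^2/4$.

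At most $\log_2(2/\omega)$ of the radii $1,\frac12,\frac14,\dots$ are at least $\omega$. By a union bound, with probability at least $1-\delta$, the bound of Lemma 3 holds for all three blocks at all these radii. We work on this event.

Let $r=\|\hat f-f^*\|_{\mathbb Q}\le1$. We may assume $r\ge\max(\omega,\sqrt2\chi)$, since the theorem is immediate otherwise. Choose one of the radii $t$ with $r\le t\le2r$. We have
$$M\mathbb Q=N_0\mathbb P_0+N_1\mathbb P_1+J\widehat{\mathbb P}+J(\mathbb P_1-\widehat{\mathbb P}),$$
and Cauchy–Schwarz gives $|(\mathbb P_1-\widehat{\mathbb P})g_{\hat f}|\le\chi\,(\mathbb P_1g_{\hat f}^2)^{1/2}\le\sqrt2L\chi r$. Add the three block bounds, and use (3), $\sum_ig_{\hat f}(Z_i)\le0$ and $J\le M/2$:
$$\begin{aligned}
\frac\gamma2r^2\le\mathbb Qg_{\hat f}
&\le L\Big(48\omega t+\chi^2+\big(6t+\tfrac\chi2\big)\sqrt{\frac uM}+\frac{8u}M+\frac{\chi r}{\sqrt2}\Big)\\
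&\le Lr\Big(96\omega+\sqrt2\,\chi+\frac{25}2\sqrt{\frac uM}+\frac{8u}{M\omega}\Big).
\end{aligned}$$
The second line uses $t\le2r$, $\chi\le r/\sqrt2$ and $\omega\le r$. Dividing by $\gamma r/2$ completes the proof. ∎

### 5.4 Proof of the auxiliary lemma for Theorem 2

Let $V=\sup_{f\in\mathcal F_t}\sum_{i\le n}(\nu g_f-g_f(Z_i))$, and note that $|g_f|\le L|f-f^*|\le L$. By (2), replacing the centering $\nu g_f$ with $\mu g_f$ costs at most $2Ln\eta$. By Lemma 1 in expectation, replacing $Z$ with $Z'\sim\mu^{\otimes n}$ costs at most another $2Ln\eta$. Lemma 2 with $K=4$ then gives
$$\mathbb EV\le4\,\mathbb E\sup_{f\in\mathcal F_t}\sum_{i=1}^M\big(\mathbb Qg_f-g_f(W_i)\big)+4Ln\eta\le LM(8\omega t+2\eta),$$
where the second inequality uses symmetrization (B.2), contraction (B.3) and (4).

By (2) and $\mu\le4\mathbb Q$, we also have $\nu g_f^2\le L^2(4t^2+\eta)$ for $f\in\mathcal F_t$. Apply Bousquet's inequality (B.4) with $B=2L$ and $\sigma=L(2t+\sqrt\eta)$, use $2n\le M$, and divide by $M$. ∎

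## A Further results: the need for a scaling condition

Let $X$ be uniform on $[0,1]$ in both classes, so that $f^*=\frac12$, and take $\widehat{\mathbb P}=\mathbb P_1$. Use the squared loss, for which $b=1$ and $L=\gamma=2$. Let $\mathcal F$ consist of the constants in $[0,1]$ and the indicators of finite unions of intervals with rational endpoints.

Every indicator is at distance $\frac12$ from $f^*$. For $t<\frac12$ we therefore have $\mathcal R_M(t;\mathbb Q)=ta_M$, where $a_M=\mathbb E|M^{-1}\sum_i\varepsilon_i|$ is of order $M^{-1/2}$. For large $M$ both critical radii equal $a_M$, so (5) tends to zero.

However, the training covariates are almost surely distinct, so some indicator has zero empirical risk. No constant does, because both labels occur. Hence $\|\hat f-f^*\|_{\mathbb Q}=\frac12$ almost surely.

## B Auxiliary lemmas

Theorem 1 uses only the first two of these standard facts.

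**B.1 Hoeffding's lemma** [Hoe63]. If $U$ has mean zero and takes values in an interval of length $c$, then $\mathbb Ee^{\lambda U}\le e^{\lambda^2c^2/8}$ for all real $\lambda$.

**B.2 Symmetrization** [SB14, Lemma 26.2]. For i.i.d. $W_i\sim\mathbb Q$ and a uniformly bounded class $\mathcal G$,
$$\mathbb E\sup_{g\in\mathcal G}\sum_i\big(\mathbb Qg-g(W_i)\big)\le2\,\mathbb E\sup_{g\in\mathcal G}\sum_i\varepsilon_ig(W_i).$$

**B.3 Contraction** [SB14, Lemma 26.9]. For a bounded set $A\subset\mathbb R^M$ and $L$-Lipschitz functions $\phi_i$,
$$\mathbb E\sup_{a\in A}\sum_i\varepsilon_i\phi_i(a_i)\le L\,\mathbb E\sup_{a\in A}\sum_i\varepsilon_ia_i .$$

**B.4 Bousquet's inequality** [Bou02, Theorem 2.3]. Let $Z_1,\dots,Z_n$ be i.i.d., and let $V=\sup_h\sum_ih(Z_i)$ over a countable class with $\mathbb Eh(Z_1)=0$, $|h|\le B$ and $\mathbb Eh(Z_1)^2\le\sigma^2$. For $u>0$, with probability at least $1-e^{-u}$,
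$$V\le\mathbb EV+\sqrt{2u(n\sigma^2+2B\,\mathbb EV)}+\frac{Bu}3\le2\,\mathbb EV+\sigma\sqrt{2nu}+\frac{4Bu}3 .$$
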